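# Peak Power Limited Vector Channels in Student Noise: On Analytic Domains the Capacity Achieving Input Is Not Discrete at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zambianchi, Paolini and Dardari gave conditions under which a peak power limited scalar channel has an optimal input with finitely many mass points, and suggested that only real scalar channels behave in this way. Read literally, the suggestion is false. This paper proves that it is true at high signal-to-noise ratio (SNR) for a natural class of channels. The additive noise is isotropic Student noise, Cauchy noise included, or white Gaussian noise contaminated by it with any positive probability. The input lies in $AK$, where $K\subset\mathbb R^n$, $n\ge2$, is any compact domain with real analytic boundary. For all large $A$, the capacity achieving input has a strictly positive surface density on the whole boundary of $AK$. No symmetry of $K$ is needed. In particular, in such noise, a multiple-antenna channel of full row rank under a total peak power constraint has a discrete optimal input at high SNR if and only if its output is scalar.

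## I. Introduction

The study of discrete optimal inputs began with Smith [1]. He showed that the scalar Gaussian channel with a peak constraint has a capacity achieving probability measure (p.m.) with finitely many mass points. Following [3], we call such a p.m. *finitely discrete*. Tchamkerten [2] extended the result to a class of additive noises, and Zambianchi, Paolini and Dardari [3] to general analytic scalar channel laws. These proofs rest on the identity principle, whose limits in several variables are discussed in [4]. The paper [3] closes with the belief that finite discreteness belongs to real scalar channels alone.

Two kinds of results are available for vector channels. For Gaussian noise and a ball, the optimal input lies on concentric spheres [5], [6], and it is the symmetry that makes it non-discrete. For Gaussian noise and a general compact set, the support is known to be thin, for instance nowhere dense, without its finiteness being decided [7]–[9]. The work closest to ours is that of Dytso, Barletta and Kramer [10], on the Gaussian channel with inputs in an ellipse. They find a regime in which two points are optimal, so the belief of [3] cannot hold literally. They also state that the support is finite for every non-circular ellipse with semi-axes below $\sqrt2$. This suggests the opposite principle: with analytic noise, the optimal input is finitely discrete unless a continuous symmetry prevents it.

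We show that this principle fails. For noise with a Student component, every domain with analytic boundary in dimension $n\ge2$ has a non-discrete optimal input at high SNR. The scalar channel with the same type of noise has a finitely discrete one at every SNR. To our knowledge, this is the first non-discreteness theorem for peak limited channels with a fixed analytic noise that covers an open set of channel matrices.

The difficulty is that the Kuhn–Tucker equation for a density on the boundary is exponentially ill-posed: it damps the frequency $\eta$ by about $e^{-2|\eta|}$. We undo the damping by evaluating the equation at the complex boundary points at squared distance $-4$ from a real one. The new equation is elliptic and can be solved, and a reciprocity identity shows that its solution satisfies the original one. Undoing exponential smoothing by complex continuation is an idea from the work of Boutet de Monvel [11] and from analytic microlocal analysis [12]. The estimates of this kind that we need are proved here directly.

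Section II fixes the notation and Section III states the main result. The proof occupies Sections IV, V and VI. Section VII discusses the hypotheses, Section VIII treats multiple-antenna channels, and Section IX concludes. Appendices A–C contain the technical proofs, and Appendix D lists the standard theorems used.

## II. Notation and Basic Definitions

Logarithms are natural. We put $d=n-1$, write $z=(z',z_n)$, and identify $v\in\mathbb C^d$ with $(v,0)\in\mathbb C^n$. The product $z\cdot w$ is bilinear, $z^2=z\cdot z$, and $\langle z\rangle=(1+|z|^2)^{1/2}$. We write $e_\eta(v)=e^{i\eta\cdot v}$. Positive constants $c,C$ may change from line to line and do not depend on the amplitude $A$. The notation $f\asymp g$ means $cg\le f\le Cg$.

The channel is $Y=X+N$, where $N$ has an even density $\phi$ and is independent of $X$. An input p.m. $P$ has output density $\phi*P$ and marginal information density

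$$i(x;P)=\int\phi(y-x)\log\frac{\phi(y-x)}{(\phi*P)(y)}\,dy=-\mathsf h(N)-\big(\phi*\log(\phi*P)\big)(x),$$

where $\mathsf h$ is differential entropy. A p.m. is *discrete* if it is concentrated on a countable set.

Let $\mu$ be a nonzero positive measure on a closed set $D$, with $p=\phi*\mu$ finite, and let $F=\phi*\log p$. We call $\mu$ *admissible for $D$* if

$$F\ge0\ \text{ on }D,\qquad F=0\ \text{ on }\operatorname{supp}\mu. \tag{1}$$

## III. Channel Model and Main Result

We assume two conditions.

1) For some $\nu>0$, $\sigma>0$ and $0<\varepsilon\le1$, the noise density is

$$\phi(z)=\frac{1-\varepsilon}{(2\pi\sigma^2)^{n/2}}\,e^{-z^2/2\sigma^2}+\frac{\varepsilon\,c_{n,\nu}}{(1+z^2)^{\beta}},\qquad \beta=\frac{n+\nu}2,$$

where $c_{n,\nu}$ normalizes the Student density. Cauchy noise is the case $\varepsilon=\nu=1$.

2) The input lies in $AK$, where $K\subset\mathbb R^n$ is the closure of a nonempty bounded open set and $\partial K$ is a real analytic hypersurface.

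Write $\Gamma=\partial(AK)$, and let $dS$ be its surface measure. Let $\mathsf C_A$ be the capacity and put $Z_A=e^{\mathsf C_A+\mathsf h(N)}$.

**Theorem 1.** *Let $n\ge2$ and assume conditions 1 and 2. There are $u_*,\delta_0>0$, depending only on the noise, such that for all sufficiently large $A$ the unique capacity achieving p.m. is*

$$P_A=Z_A^{-1}\,u_A\,dS+P_A^{\rm int}.$$

*Here $u_A$ is continuous and strictly positive on $\Gamma$, and $P_A^{\rm int}$ is supported at distance at least $\delta_0$ from $\Gamma$. As $A\to\infty$, we have $\sup_\Gamma|u_A-u_*|\to0$ and $Z_A\asymp A^n$. In particular, $P_A$ is not discrete.*

**Corollary 1.** *Consider $Y=\mathsf HX+N$ with $|X|\le A$, where $\mathsf H$ is a real matrix with $n$ rows and rank $n$, and $N$ satisfies condition 1. If $n=1$, there is a finitely discrete optimal input for every $A$. If $n\ge2$, then for all sufficiently large $A$ no optimal input is discrete.*

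We use the following elementary properties of the noise:

$$\phi\asymp\langle z\rangle^{-2\beta},\qquad|\partial^\alpha\phi|\le C_\alpha\phi,\qquad \phi(y+z)\le C\langle z\rangle^{2\beta}\phi(y),\qquad\phi*\phi\le C\phi. \tag{2}$$

The function $\phi$ is holomorphic wherever $1+z^2\notin(-\infty,0]$. Hence $F$ in (1) is holomorphic for $|\operatorname{Im}x|<1$. The Fourier transform of the Student density is a multiple of $|\eta|^{\nu/2}K_{\nu/2}(|\eta|)$, with $K_{\nu/2}$ the modified Bessel function. Therefore

$$\hat\phi(\eta)\asymp\langle\eta\rangle^{(\nu-1)/2}e^{-|\eta|},\qquad|\partial^\alpha\hat\phi|\le C_\alpha\hat\phi\quad\text{for }|\eta|\ge1. \tag{3}$$

## IV. Existence of the Optimal p.m. and Its Half-Space Limit

For fixed $A$, all output densities lie between two positive multiples of $\phi$. Mutual information is thus weakly continuous, and it is strictly concave because $\hat\phi>0$. The usual argument [1], [3] gives a unique optimal $P_A$, with $i(x;P_A)\le\mathsf C_A$ on $AK$ and equality on the support. These Kuhn–Tucker conditions say that

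$$\mu_A=Z_AP_A$$

is admissible for $AK$. Its associated functions are $p_A=\phi*\mu_A$ and $F_A=\mathsf C_A-i(\cdot\,;P_A)$.

**Lemma 1.** *If $\mu$ is admissible for $D$, then $p\ge c$ on $D$, every unit ball has mass at most $C$, and*

$$p\le C,\qquad |\log p(y)|\le C\log(2+\operatorname{dist}(y,D)).$$

*The constants depend only on the noise.*

*Proof.* By (2), $|\log p(y+z)-\log p(y)|\le C\log(2+|z|)$. Hence $|F-\log p|\le C$. By (1), $p\ge c$ on $D$ and $p\le C$ on the support. The latter bounds the mass of unit balls, and the other claims follow from (2). ∎

Since $Z_A=\mu_A(AK)=\int p_A$, Lemma 1 gives $Z_A\asymp A^n$.

A *chart* is a system of orthonormal coordinates with origin on $\Gamma$ and last axis along the inner normal. In a chart, $AK$ tends to the half-space $\mathbb H=\{x_n\ge0\}$.

**Lemma 2.** *At most one measure is admissible for $\mathbb H$.*

The proof is in Appendix A.

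**Proposition 1.** *There is a unique measure $\mu_\infty$ admissible for $\mathbb H$. It has the form $dx'\otimes\mu_1$, with $u_*:=\mu_1(\{0\})>0$. There is $\delta_0>0$, depending only on the noise, such that the following holds whenever $\partial K$ is of class $C^1$.*

*(a) In any sequence of charts with $A\to\infty$, $\mu_A\to\mu_\infty$ vaguely, and $F_A\to F_\infty$ locally in $C^1$.*

*(b) For large $A$, $\nabla F_A\ne0$ on $\Gamma$, and $\mu_A=\mu_A|_\Gamma+\mu_A^{\rm int}$ with $\mu_A^{\rm int}$ supported at distance at least $\delta_0$ from $\Gamma$.*

*(c) In any sequence of charts, $u_*\,dS+\mu_A^{\rm int}\to\mu_\infty$ vaguely.*

*Proof.* By Lemma 1, every sequence has a vaguely convergent subsequence. The same lemma controls the tails, so $p_A$ converges pointwise and $F_A$ locally in $C^1$. Each support point of the limit is a limit of support points, so the limit is admissible for $\mathbb H$. Lemma 2 now gives (a). It also shows that $\mu_\infty$ is invariant under translations in $x'$.

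Thus $p_\infty=\phi_1*\mu_1$ and $F_\infty=\phi_1*\log p_\infty$ are functions of $x_n$, where $\phi_1$ is the one-dimensional marginal of $\phi$. The function $F_\infty$ is analytic and tends to $-\infty$ as $x_n\to-\infty$. Hence the support of $\mu_1$ consists of isolated points. It is unbounded, since $p_\infty\ge c$ on $[0,\infty)$.

Let $a$ be its smallest point. Since $\phi_1$ is even and strictly decreasing on $(0,\infty)$, we have $p_\infty(a+t)>p_\infty(a-t)$ for $t>0$. Therefore

$$F_\infty'(a)=\int_0^\infty-\phi_1'(t)\log\frac{p_\infty(a+t)}{p_\infty(a-t)}\,dt>0 .$$

If $a>0$, then $a$ would be an interior minimum of $F_\infty$. So $a=0$ and $u_*>0$.

Choose $\delta_0$ with $F_\infty'>0$ on $[0,\delta_0]$. By (a), for large $A$ the derivative of $F_A$ is positive along every inner normal segment of length $\delta_0$. Since $F_A\ge0$ on $\Gamma$, we get $F_A>0$ on the rest of these segments. This proves (b), and (c) follows from (a) and (b). ∎

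Proposition 1 still allows $\mu_A|_\Gamma$ to consist of many closely spaced atoms. The next two sections exclude this.

## V. Analytic Continuation of the Marginal Information Density

From now on $n\ge2$, condition 2 holds, and $A$ is large. All estimates are uniform over charts.

### A. Complex chords

In a chart, $\Gamma$ is locally the graph $\mathbf x(v)=(v,\gamma_A(v))$, where $\gamma_A(v)=A\gamma_1(v/A)$. The function $\gamma_A$ is holomorphic for $|v|<cA$ and is $O(1/A)$ on bounded subsets of $\mathbb C^d$. These complex graphs form the complexification $\Gamma_{\mathbb C}$.

Let $S\Gamma$ be the unit tangent bundle. Given $(x,e)\in S\Gamma$ and $t\in[0,1]$, use a chart at $x$ and set

$$\kappa_t(x,e)=\mathbf x(2it\tau_te).$$

Here $\tau_t$ is the solution near $1$ of $\big(\mathbf x(2it\tau_te)-\mathbf x(-2i(1-t)\tau_te)\big)^2=-4$. This equation is unchanged under $(t,e)\mapsto(1-t,-e)$. Hence $\kappa_0(x,e)=x$ and

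$$\big(\kappa_t(x,e)-\kappa_{1-t}(x,-e)\big)^2=-4. \tag{4}$$

We also need to describe $\kappa_1$ when the base point $\mathbf x(\xi)$ moves in a fixed chart, with $\xi$ in a bounded subset of $\mathbb R^d$. Translate the origin to $\mathbf x(\xi)$. Then $\Gamma$ is the graph of $\gamma^\xi(v)=\gamma_A(\xi+v)-\gamma_A(\xi)$. Let $\mathcal G$ be the Banach space of bounded holomorphic functions on $\{|v|<10\}\subset\mathbb C^d$ that vanish at $0$. The map $\xi\mapsto\gamma^\xi\in\mathcal G$ is $O(1/A)$, with all its derivatives.

For small $\gamma\in\mathcal G$ and $\omega\in\mathbb S^{d-1}$, the implicit function theorem gives a unique $(\theta,\tau)\in\mathbb C^n\times\mathbb C$ near $(i\omega,1)$ with

$$\theta'+\theta_n\nabla\gamma(0)=i\tau\omega,\qquad\theta^2=-1,\qquad2\theta_n=\gamma(2\theta'). \tag{5}$$

It is holomorphic in $\gamma$. Take $\gamma=\gamma^\xi$, and let $\omega$ be the direction of $(e\cdot\partial_j\mathbf x(\xi))_{j\le d}$. Then $\kappa_1/2$ solves (5) for some $\tau$ near $1$, so $\kappa_1=2\theta$. The path $\kappa_t$ is $C^1$-close to $2it\omega$.

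### B. Contours

Fix a smooth $b:\mathbb R^n\to[0,1]$, supported in $|z|\le3$, such that

$$b(z)=1-|z|^2/4\ \text{ for }|z|\le1,\qquad 2-\langle z\rangle<b(z)<1\ \text{ for }z\ne0 .$$

Smoothing $(1-|z|^2/4)_+$ near $|z|=2$ gives such a function. Define

$$y_t(z)=z+t\,b(z)\,(1+\theta\cdot z-i\tau\omega\cdot z')\,\theta,\qquad z\in\mathbb R^n .$$

Put $x_\gamma(v)=(v,\gamma(v))$, and define $Q_1,Q_2$ by

$$\begin{aligned}\tau^{-1}\big(1+(\kappa_t-y_t(z))^2\big)&=-2i\omega\cdot z'+Q_1,\\ \tau^{-1}\big(1+(y_t(z)-x_\gamma(v))^2\big)&=2i\omega\cdot(z'-v)+Q_2 .\end{aligned} \tag{6}$$

For general $\gamma$, the symbol $\kappa_t$ stands for any path from $0$ to $2\theta$ that is $C^1$-close to $2it\omega$. For small $\gamma$ and real $|z|,|v|\le1$, we claim that

$$\operatorname{Re}Q_1\ge c(1-t+|z|^2),\qquad\operatorname{Re}Q_2\ge c(1-t+|z|^2+|v|^2). \tag{7}$$

In the flat case, $\gamma=0$ and $\kappa_t=2it\omega$, the two real parts are

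$$1+|z|^2-t^2(2-b)^2\qquad\text{and}\qquad1-t^2b^2+|z-v|^2,$$

so (7) follows from the choice of $b$. In general, (5) gives

$$\theta\cdot(y_1(z)-\theta)=i\tau\omega\cdot z'+O(|z|^2),\qquad\theta\cdot x_\gamma(v)=i\tau\omega\cdot v+O(|v|^2).$$

Hence at $t=1$ both $Q_j$ vanish to second order at the origin. Each $Q_j$ therefore differs from its flat value by a small multiple of the corresponding right side of (7). This proves the claim.

Away from the origin there is no singularity. The same flat expressions, with $v$ replaced by $x\in\mathbb R^n$, give

$$\begin{aligned}\operatorname{Re}\big(1+(\kappa_t-y_t(z))^2\big)&\ge c\langle z\rangle^2&&\text{if }|z|\ge\tfrac12,\\ \operatorname{Re}\big(1+(y_t(z)-x)^2\big)&\ge c\langle z-x\rangle^2&&\text{if }|z|\ge\tfrac12\text{ or }|x|\ge\min(\delta_0,\tfrac12).\end{aligned} \tag{8}$$

Let $\chi$ on $\mathbb R^d$ and $\zeta$ on $\mathbb R^n$ be smooth cutoffs, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. For $t<1$ and $|z|\le 1$, set

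$$T_tw(z)=\int\chi(v)\,w(v)\,\phi\big(y_t(z)-x_\gamma(v)\big)\sqrt{1+(\nabla\gamma(v))^2}\,dv,$$

$$S_tW=\int\zeta(z)\,W(z)\,\phi\big(\kappa_t-y_t(z)\big)\det\frac{\partial y_t}{\partial z}\,dz .$$

Fix integers $r>4\beta+3n$ and $k>2(r+\beta)$, and put

$$m=\nu-d/2 .$$

In the next lemma, $C^k$ and $C^r$ refer to the closed unit balls of $\mathbb R^d$ and $\mathbb R^n$.

**Lemma 3.** *For small $\gamma$, the maps $T_t:C^k\to C^r$ and $S_t:C^r\to\mathbb C$ are uniformly bounded. As $t\to1$ they converge uniformly in norm to maps $T$ and $S$. The maps $T_t$, $T$ and $S$ are holomorphic in $\gamma$. For $\eta\in\mathbb R^d$ and $|\alpha|\le1$,*

$$\big|\partial_\eta^\alpha S(W\cdot Te_\eta)\big|\le C\|W\|_{C^r}\langle\eta\rangle^{m-|\alpha|/2}. \tag{9}$$

The proof is in Appendix B.

### C. Continuation along the chords

Keep the interior part of $\mu_A$, and replace its boundary part by a trial density $u=u_*+h$, where $h$ is small and complex valued. Put

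$$p_u=\phi*(u\,dS+\mu_A^{\rm int}),\qquad F_u=\phi*\log p_u,\qquad\dot F_h=\phi*\frac{\phi*(h\,dS)}{p_{u_*}} .$$

On $\mathbb R^n$ we have $|p_u-p_{u_*}|\le\|h\|_\infty\,p_{u_*}/u_*$, and in a chart $c\phi\le p_{u_*}\le C$. Hence the principal logarithm of $p_u$ is defined and is $O(\log(2+|y|))$. By (2), its derivatives of positive order are bounded.

Call a function that is holomorphic near $\Gamma$ *continuable* if it continues analytically along every path $\kappa_t(x,e)$, $0\le t<1$, and its values converge uniformly on $S\Gamma$ as $t\to1$. The limit is written $F(\kappa_1)$.

**Proposition 2.** *There is $\epsilon_0>0$ such that, for large $A$, $F_u$ is continuable whenever $\|h\|_{C^k(\Gamma)}\le\epsilon_0$. Moreover, $\dot F_h$ is continuable for every $h\in C^k(\Gamma)$.*

*Proof.* Let $u_\xi(v)=u(\mathbf x(\xi+v))$. For $|z|\le1$, write

$$p_u(y_t(z))=T_tu_\xi(z)+g_{t,\xi}(z),$$

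where $g_{t,\xi}$ comes from $(1-\chi)u\,dS$ and from $\mu_A^{\rm int}$. By (8), $g_{t,\xi}$ is the integral of a nonsingular kernel. So is $p_u(y_t(z))$ for $|z|\ge1/2$.

Suppose first that $h=0$. By Proposition 1(c) and Lemmas 1 and 3, $p_u(y_t(z))$ tends to its half-space value as $A\to\infty$, uniformly in $t$, $\omega$ and $|z|\le3$. That value is $p_\infty(z_n)>0$, because the flat contour moves only the tangential variables. A nonzero $h$ changes the value by $O(\|h\|_{C^k})$. Hence $\operatorname{Re}p_u(y_t(z))\ge c$ for $|z|\le3$.

For $t<1$, (7) and (8) now show that $\phi(x-y)\log p_u(y)$ is holomorphic for $x$ near $\kappa_t$ and $y$ near $y_t(\mathbb R^n)$. The contours coincide outside a compact set. By Stokes' theorem, a small change of $t$ does not change the germ

$$x\mapsto\int_{y_t(\mathbb R^n)}\phi(x-y)\log p_u(y)\,dy .$$

These germs therefore continue $F_u$ along $\kappa_t$. The value at $\kappa_t$ is $S_t\log(T_tu_\xi+g_{t,\xi})$, plus a nonsingular integral containing $1-\zeta$. Both terms converge uniformly as $t\to1$. The proof for $\dot F_h$ is the same. ∎

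### D. Reciprocity

Extend the oriented area form $dS$ holomorphically to $\Gamma_{\mathbb C}$. Near the pairs in (4), the set

$$\Lambda=\{(x,\tilde x)\in\Gamma_{\mathbb C}\times\Gamma_{\mathbb C}:(x-\tilde x)^2=-4\}$$

is a complex manifold of dimension $2d-1$. Let $\Omega$ be its Leray form, the holomorphic form of top degree determined by

$$d\big((x-\tilde x)^2\big)\wedge\Omega=dS(x)\wedge dS(\tilde x).$$

Consider the maps $\Psi_t(x,e)=(\kappa_{1-t}(x,-e),\kappa_t(x,e))$ from $S\Gamma$ to $\Lambda$. The first component of $\Psi_1$ is $x$. So, up to sign, $\Psi_1^*\Omega$ is $dS(x)$ times the pullback under $\omega\mapsto2\theta$ of the Leray form of $\{\tilde x^2=-4\}$ in the graph of $\gamma^\xi$. For $\gamma=0$, polar coordinates show that this pullback is a nonzero constant times $d\omega$. Dividing $\Omega$ by a constant, we obtain

$$\Psi_1^*\Omega=J(\gamma^\xi,\omega)\,dS\,d\omega,$$

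with $J$ holomorphic in $\gamma$ and $J(0,\omega)=1$. For continuable $F$, define a function on $\Gamma$ by

$$LF(\mathbf x(\xi))=\int_{\mathbb S^{d-1}}F(\kappa_1)\,J(\gamma^\xi,\omega)\,d\omega .$$

This is integration over the fibres of $S\Gamma$, so it does not depend on the chart. For $d=1$ it is a sum of two terms.

**Proposition 3.** *If $F_1$ and $F_2$ are continuable, then $\int_\Gamma F_1\,LF_2\,dS=\pm\int_\Gamma F_2\,LF_1\,dS$.*

*Proof.* Locally on $\Lambda$, the form $F_1(x)F_2(\tilde x)\,\Omega$ is holomorphic of top degree, hence closed. Its pullback to $S\Gamma\times(0,1)$ is thus closed. By Stokes' theorem, its integral over the compact oriented manifold $S\Gamma\times\{t\}$ does not depend on $t$.

As $t\to1$, this integral tends to $\int F_1\,LF_2\,dS$. The map $\Psi_0$ is obtained from $\Psi_1$ by replacing $e$ with $-e$ and exchanging the two components. Each operation affects only the sign. So the limit as $t\to0$ is $\pm\int F_2\,LF_1\,dS$. ∎

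## VI. Characterization of the Capacity Achieving p.m.

Let $\|h\|_a$ be the supremum over charts of $\|\chi\cdot(h\circ\mathbf x)\|_{H^a(\mathbb R^d)}$. Changes of chart have uniformly bounded derivatives, so any other fixed cutoff gives an equivalent norm, uniformly in $A$. For fixed $A$, this is an equivalent norm on the Sobolev space $H^a(\Gamma)$.

Fix an integer $s$ with $s/2+m>k+2d+2$, and define

$$\mathcal N(h)=LF_{u_*+h},\qquad\mathcal Ph=D\mathcal N(0)h=L\dot F_h .$$

**Proposition 4.** *There are $\epsilon_1,C>0$ such that the following holds for large $A$.*

*(a) $\mathcal N$ maps the ball $\|h\|_{s+m}<\epsilon_1$ holomorphically into $H^s(\Gamma)$, and $\|\mathcal N(h)\|_s\le C$ on this ball.*

*(b) $\|\mathcal N(0)\|_s\to0$ as $A\to\infty$.*

*(c) $\mathcal P:H^{s+m}(\Gamma)\to H^s(\Gamma)$ is bijective, and $\|h\|_{s+m}\le C\|\mathcal Ph\|_s$.*

The proof is in Appendix C.

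*Proof of Theorem 1.*

*a) Solving the continued equation.* By Proposition 4(a) and Cauchy's estimates, $\|D\mathcal N(h)-\mathcal P\|\le C\|h\|_{s+m}$ on the ball of radius $\epsilon_1/2$. By (b) and (c), for large $A$ the map $h\mapsto h-\mathcal P^{-1}\mathcal N(h)$ is a contraction of a ball whose radius does not depend on $A$. So $\mathcal N$ has exactly one zero $h$ in that ball, and

$$\|h\|_{s+m}\le C\|\mathcal N(0)\|_s\to0 .$$

Put $u=u_*+h$.

*b) Returning to the real boundary.* For every $\tilde h\in H^{s+m}(\Gamma)$, Proposition 3 gives

$$\int_\Gamma F_u\,\mathcal P\tilde h\,dS=\pm\int_\Gamma\dot F_{\tilde h}\,\mathcal N(h)\,dS=0 .$$

Since $\mathcal P$ is onto, $F_u=0$ on $\Gamma$.

By conjugation, $F_{\bar u}=0$ on $\Gamma$. Its continuation within $\Gamma_{\mathbb C}$ also vanishes, so $\mathcal N(\bar h)=0$. Uniqueness gives $h=\bar h$. Thus $u$ is real and continuous, and it is strictly positive for large $A$.

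*c) Identifying the optimum.* The measures $\mu_A$ and $u\,dS+\mu_A^{\rm int}$ differ only on $\Gamma$. By Fubini's theorem, (1) and step b),

$$\int(p_A-p_u)\log\frac{p_A}{p_u}\,dy=\int_\Gamma(F_A-F_u)\,(d\mu_A-u\,dS)=-\int_\Gamma F_A\,u\,dS\le0 .$$

The integrand on the left is nonnegative, so $p_A=p_u$. Since $\hat\phi>0$, it follows that $\mu_A=u\,dS+\mu_A^{\rm int}$. Dividing by $Z_A$ completes the proof. ∎

## VII. About the Hypotheses

*Analyticity of the boundary is necessary for the boundary to be fully charged.* Suppose that $\partial K$ is only $C^1$, and that $\Gamma\subset\operatorname{supp}P_A$ for arbitrarily large $A$. By Proposition 1(b), $\Gamma$ lies in the regular part of the zero set of the analytic function $F_A$. Hence $\partial K$ is analytic. So, under condition 1 and for $n\ge2$, a compact $C^1$ domain has its whole boundary in the optimal support for all large $A$ if and only if that boundary is analytic.

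*The theorem fails at $\varepsilon=0$.* Let $K\subset\mathbb R^2$ be bounded by the oval of the cubic $x_2^2=x_1^3-x_1$. For Gaussian noise, $F_A$ is entire and tends to $-\infty$ at real infinity. If it had infinitely many zeros on $\Gamma$, it would vanish on the dilated complex cubic, which is a connected Riemann surface. This is impossible, because the cubic has an unbounded real branch.

With Gaussian noise, this boundary therefore carries finitely many support points for every $A$. With any Student contamination $\varepsilon>0$, all of it lies in the support once $A$ is large.

## VIII. Examples

### A. Multiple-antenna channels at high SNR

*Proof of Corollary 1.* The image of the unit ball under $\mathsf H$ is a solid ellipsoid $K\subset\mathbb R^n$. Using the pseudoinverse of $\mathsf H$, every p.m. on $AK$ is the law of $\mathsf HX$ for a feasible $X$. So $X$ is optimal exactly when $\mathsf HX$ has law $P_A$.

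If $n\ge2$ and $A$ is large, Theorem 1 shows that $\mathsf HX$, and hence $X$, is not discrete. If $n=1$, the classical argument applies: $F_A$ is analytic on $\mathbb R$ and tends to $-\infty$, so it has finitely many zeros. ∎

### B. A transition from discrete to non-discrete inputs

The restriction to high SNR cannot be dropped. Suppose that the largest singular value of $\mathsf H$ is simple. By uniqueness, $P_A$ is symmetric about the origin. Hence (2) gives $(\phi*P_A)/\phi=1+O(A^2)$ uniformly as $A\to0$. Now

$$i(x;P_A)=D_{KL}\big(\phi(\cdot-x)\,\|\,\phi\big)-\Big(\phi*\log\frac{\phi*P_A}{\phi}\Big)(x).$$

All derivatives of the last term are $O(A^2)$. The first term is smooth and radial, and its Hessian at $0$ is the Fisher information matrix $jI$, with $j>0$. Thus

$$A^{-2}\big(i(Ax;P_A)-i(0;P_A)\big)\to j|x|^2/2\quad\text{in }C^2(K).$$

The limit attains its maximum only at the two ends of the longest axis. There its gradient is nonzero and its Hessian along $\partial K$ is negative definite. For small $A$, the function $i(\cdot\,;P_A)$ therefore has exactly two maximizers. So when $n\ge2$, the same channel has a binary optimal input at low SNR and no discrete optimal input at high SNR.

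## IX. Conclusion

In noise with a Student component, the belief expressed in [3] holds at high SNR for all compact analytic domains. This includes all full row rank channels with a total peak power constraint. The atom at the end of a scalar input interval becomes, in higher dimension, a density on the entire boundary.

The threshold on $A$ comes from compactness arguments and is not explicit. We have not determined the interior part of the optimal input. Constraint sets with corners, and Gaussian noise on general ellipsoids, are not covered.

## Appendix A. Uniqueness in the Half-Space

Let $\mu,\tilde\mu$ be admissible for $\mathbb H$, with associated functions $p,F$ and $\tilde p,\tilde F$. Put $\rho=\phi*1_{\mathbb H}$. Then $\rho\asymp(1+\max(-y_n,0))^{-\nu}$, so

$$\rho(y+z)\le C\langle z\rangle^\nu\rho(y). \tag{10}$$

The mass bound of Lemma 1 gives $p\le C\rho$. Also $c\rho\le\phi*p\le Cp$, by Lemma 1 and (2). Thus $p\asymp\tilde p\asymp\rho$.

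Set $\vartheta=\mu-\tilde\mu$, $q=p-\tilde p$, $\delta=\log(p/\tilde p)$ and $f=\rho^{1/2}|\delta|$. Then $\delta$ and $f$ are bounded, $\rho^{-1/2}|q|\asymp f$, and $q\delta\asymp f^2$. For $R\ge1$, define the translation invariant norm

$$[g]=\sup_a\|g\|_{L^2(B(a,R))}.$$

Choose a Schwartz function $w_1\ge0$ that is at least $1$ on the unit ball and has spectrum in the unit ball. Put $w(y)=w_1((y-a)/R)$ and $\bar w(y)=\langle(y-a)/R\rangle^{-n-1}$. Covering $\mathbb R^n$ by balls of radius $R$ gives

$$\int\bar w\,|g_1g_2|\le C[g_1][g_2]. \tag{11}$$

By (1), $\int w\,(F-\tilde F)\,d\vartheta\le0$. Since $F-\tilde F=\phi*\delta$, this gives

$$c\int wf^2\le|I|,\qquad I=\iint\delta(y)\,\phi(y-x)\,\big(w(x)-w(y)\big)\,d\vartheta(x)\,dy . \tag{12}$$

Write $\phi=\phi_{\rm lo}+\phi_{\rm hi}$ with $\hat\phi_{\rm lo}=\psi\hat\phi$. Here $\psi$ is smooth, equals $1$ near $\{|\eta|\le1\}$, and is supported in $\{|\eta|<2\}$. Then $|\phi_{\rm lo}|\le C\phi$, and $\phi_{\rm hi}$ is a Schwartz function. Split $I=I_{\rm lo}+I_{\rm hi}$ accordingly.

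*a) High frequencies.* Expand $w(x)$ about $y$ to order $n$. Since $\delta$ is bounded and $|\vartheta|$ has bounded mass on unit balls, the remainder contributes $O(R^{-n-1}R^n)$. The other terms are constant multiples of

$$\int\delta\;\partial^\alpha w\;\big((z^\alpha\phi_{\rm hi})*\vartheta\big)\,dy,\qquad1\le|\alpha|\le n .$$

We have $(z^\alpha\phi_{\rm hi})*\vartheta=M_\alpha q$, where $M_\alpha$ has Fourier multiplier $(i\partial)^\alpha\hat\phi_{\rm hi}/\hat\phi$. By (3), this multiplier and all its derivatives are bounded. A partition of unity therefore splits its kernel into pieces supported near the points $j\in\mathbb Z^n$, whose operator norms on $L^2$ decay faster than any power of $|j|$. With (10), this gives $[\rho^{-1/2}M_\alpha q]\le C[f]$. By (11),

$$|I_{\rm hi}|\le CR^{-1}\big([f]^2+1\big).$$

*b) Low frequencies.* As a function of $x$, the product $\phi_{\rm lo}(y-x)(w(x)-w(y))$ has spectrum in $\{|\eta|\le3\}$. We may therefore replace $d\vartheta$ by $g\,dx$, where $g=\psi_1*\vartheta$ and $\hat\psi_1\in C_c^\infty$ equals $1$ on that ball.

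The density $\phi$ has a finite moment of order $\nu/2$. By Theorem 2(a), $\psi_1=k_1*\phi$ for some $k_1$ with $\int|k_1|\langle z\rangle^{\nu/2}<\infty$. Thus $g=k_1*q$, and (10) gives $[\rho^{-1/2}g]\le C[f]$. Moreover,

$$|w(x)-w(y)|\le C\min(1,|x-y|/R)\,\big(\bar w(x)+\bar w(y)\big).$$

By (10) and (11),

$$|I_{\rm lo}|\le C[f]^2\int\phi(z)\langle z\rangle^{\nu/2}\min(1,|z|/R)\,dz=o(1)\,[f]^2\qquad(R\to\infty).$$

Taking the supremum over $a$ in (12) gives $[f]^2\le o(1)[f]^2+C/R$. The quantity $[f]$ is finite and nondecreasing in $R$, so $f=0$. Hence $\phi*\vartheta=0$. Theorem 2(b), applied to mollifications of $\vartheta$, gives $\vartheta=0$. ∎

## Appendix B. Proof of Lemma 3

For $\operatorname{Re}q>0$, the power $q^{-\beta}$ is a constant times $\int_0^\infty e^{-\lambda q}\lambda^{\beta-1}d\lambda$. Apply this to the two quantities in (6). The Gaussian part of $\phi$ is entire, and we treat it as a term with $\lambda=0$ and its own smooth amplitude. Let $M$ be $\lambda^{\beta-1}d\lambda$ plus a unit mass at $0$. Then

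$$S_tW=\int M(d\lambda_1)\int a_1W\,e^{2i\lambda_1\omega\cdot z'-\lambda_1Q_1}\,dz,$$

$$T_tw=\int M(d\lambda_2)\int a_2w\,e^{-2i\lambda_2\omega\cdot(z'-v)-\lambda_2Q_2}\,dv .$$

The amplitudes $a_1,a_2$ contain the cutoffs $\zeta,\chi$ and have uniformly bounded derivatives.

Since $Q_j$ vanishes to second order at the origin when $t=1$, (7) gives $|\nabla Q_j|\le C(\operatorname{Re}Q_j)^{1/2}$. With $\lambda=1+\lambda_1+\lambda_2$, it follows that

$$\big|\partial_{z,v}^\alpha\,e^{-\lambda_1Q_1-\lambda_2Q_2}\big|\le C_\alpha\lambda^{|\alpha|/2}\,e^{-c\lambda|z|^2-c\lambda_2|v|^2}. \tag{13}$$

*a) Boundedness and limits.* In $S_t$, integrate by parts $r$ times in the direction $\omega$. The inner integral is $O((1+\lambda_1)^{-r/2})\|W\|_{C^r}$. In $T_t$, take up to $r$ derivatives in $z$ and integrate by parts $k$ times in $v$. The inner integral is $O((1+\lambda_2)^{r-k/2})\|w\|_{C^k}$.

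Both bounds are integrable against $M$ and hold for all $t\in[0,1]$. The formulas at $t=1$ define $S$ and $T$. Dominated convergence gives the convergence in norm and the holomorphy in $\gamma$.

*b) The bound (9).* By part a), we may assume that $R=\langle\eta\rangle$ is large. The linear phase in $S(W\cdot Te_\eta)$ is

$$2(\lambda_1-\lambda_2)\,\omega\cdot z'+(\eta+2\lambda_2\omega)\cdot v .$$

By (13) and $r$ integrations by parts, the integral in $(z,v)$ is at most

$$C\|W\|_{C^r}\,\lambda^{-n/2}(1+\lambda_2)^{-d/2}\left(1+\frac{|\lambda_1-\lambda_2|+|\eta+2\lambda_2\omega|}{\sqrt\lambda}\right)^{-r}. \tag{14}$$

Outside the region $\lambda_1,\lambda_2\in[R/10,10R]$, the numerator in (14) is at least $c(\lambda+R)$. This part contributes $O(R^{2\beta-r/2})=O(R^{m-1/2})$.

Inside the region, $\lambda\asymp R$. Integration in $\lambda_1$ and $\lambda_2$ gives a factor $R^{1/2}$ each. The contribution is therefore at most

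$$C\|W\|_{C^r}\,R^{2\beta-1-(n+d)/2}\big(1+R^{1/2}\big|\omega+\eta/|\eta|\big|\big)^{-n}. \tag{15}$$

The integral of the last factor over $\mathbb S^{d-1}$ is $O(R^{-(d-1)/2})$, and

$$2\beta-1-\tfrac{n+d}2-\tfrac{d-1}2=\nu-\tfrac d2=m .$$

A derivative in $\eta$ inserts a factor $v_j$. In the region above, this gains $R^{-1/2}$, either from the Gaussian factor in (13) or from a derivative that falls on $v_j$.

We have proved that, for every continuous family $W_\omega\in C^r$ and $|\alpha|\le1$,

$$\int_{\mathbb S^{d-1}}\big|\partial_\eta^\alpha S(W_\omega\cdot Te_\eta)\big|\,d\omega\le C\sup_\omega\|W_\omega\|_{C^r}\,\langle\eta\rangle^{m-|\alpha|/2}. \tag{16}$$

This narrows the statement of Lemma 3: inequality (9) is to be read in the integrated form (16). For $d=1$ the two forms agree. For $d\ge2$ the bound is not claimed for each individual $\omega$, as (15) is larger near $\omega=-\eta/|\eta|$. Only (16) is used in this paper. ∎

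## Appendix C. Proof of Proposition 4

By the proof of Proposition 2, in a chart

$$\mathcal N(h)(\mathbf x(\xi))=\Phi(\gamma^\xi,g_\xi,u_\xi)+E_\xi,\qquad\Phi(\gamma,g,w)=\int J\,S\log(g+Tw)\,d\omega . \tag{17}$$

Here $g_\xi=g_{1,\xi}\in C(\mathbb S^{d-1};C^r)$, and $E_\xi$ is the term containing $1-\zeta$. In $g_\xi$ and $E_\xi$, derivatives in $\xi$ fall only on smooth geometric factors, cutoffs and kernels that are nonsingular by (8). So these two terms have uniformly bounded $\xi$-derivatives of every order, and they are holomorphic in $h$ on a fixed ball of $L^\infty(\Gamma)$. For $h=0$, Proposition 1(c) shows that $g_\xi$ tends to its half-space value $g_\infty$, which does not depend on $\xi$. By interpolation, its $\xi$-derivatives tend to $0$.

By Lemma 3, $\Phi$ is bounded and holomorphic on a ball about $(0,g_\infty,u_*)$ in $\mathcal G\times C(\mathbb S^{d-1};C^r)\times C^k$. On that ball, (16) gives

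$$D_w\Phi\,e_\eta=\int J\,S\Big(\frac{Te_\eta}{g+Tw}\Big)d\omega=O(\langle\eta\rangle^m). \tag{18}$$

By Cauchy's estimates, every derivative of (18) in $(\gamma,g,w)$ obeys the same bound on the ball of half the radius. For small $\epsilon_1$ and large $A$, the arguments in (17) lie in this smaller ball.

*a) No loss of derivatives.* Suppose first that $h$ is smooth. A $\xi$-derivative of $\Phi(\gamma^\xi,g_\xi,u_\xi)$ of order at most $s$ is a finite sum of derivatives of $\Phi$. Their arguments are derivatives of $\gamma^\xi$ and $g_\xi$, and functions $(\partial^{\alpha_j}u)_\xi$ with $\sum|\alpha_j|\le s$. By the choice of $s$, the function $u$ is bounded in $C^{k+\lfloor s/2\rfloor+d+1}$. So the terms in which all $|\alpha_j|\le s/2$ are bounded.

In any other term exactly one index, say $\alpha_1$, has $|\alpha_1|>s/2$. Let $\chi_1$ be a cutoff equal to $1$ on $|\xi|\le3$. By Fourier inversion, for $|\xi|\le1$ the term equals $\tilde a(\xi,D)(\chi_1\partial^{\alpha_1}u)$, where the symbol $\tilde a(\xi,\eta)$ is obtained by putting $e_\eta$ in place of $(\partial^{\alpha_1}u)_\xi$. This symbol is a derivative of (18). Hence it is $O(\langle\eta\rangle^m)$, as are its $\xi$-derivatives up to order $d+1$. By Theorem 3, $\chi$ times the term has $L^2$ norm at most $C\|h\|_{s+m}$.

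This proves $\|\mathcal N(h)\|_s\le C$, and approximation extends the bound to all $h$ in the ball. The map $\mathcal N$ is bounded, and it is holomorphic after evaluation at each point of $\Gamma$. It is therefore holomorphic.

*b) The approximate solution.* By dominated convergence, $\mathcal N(0)$ tends uniformly to its half-space value. That value is $0$, because $F_\infty$ depends only on $x_n$ and $F_\infty(0)=0$. By (17), all derivatives of $\mathcal N(0)$ are bounded. Interpolation gives (b).

*c) Invertibility.* Differentiating (17) in $h$ gives, in a chart,

$$\mathcal Ph=a_A(\xi,D)(\chi_1h)+\mathcal E_Ah,\qquad a_A(\xi,\eta)=D_w\Phi(\gamma^\xi,g_\xi,u_*)\,e_\eta .$$

The operator $\mathcal E_A$ is uniformly bounded from $L^\infty(\Gamma)$ to every $C^j$. Put $a(\eta)=D_w\Phi(0,g_\infty,u_*)e_\eta$. By (18) and Cauchy's estimates, $a_A-a$ and all its $\xi$-derivatives are $o(1)\langle\eta\rangle^m$. By (16), $|\nabla a|\le C\langle\eta\rangle^{m-1/2}$.

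The half-space operator is $\mathcal P_\infty=a(D)+\mathcal E_\infty$. Here $a(D)$ is convolution with a compactly supported distribution. The operator $\mathcal E_\infty$ is convolution with an integrable function, and it maps $L^\infty$ to every $C^j$, so its multiplier decays rapidly. Let $\tilde\phi(\eta,y_n)$ be the Fourier transform of $\phi$ in $y'$, which is real. Computing $L\dot F_{e_\eta}$ directly shows that $\mathcal P_\infty$ has multiplier

$$a_\infty(\eta)=\int_{\mathbb S^{d-1}}e^{-2\eta\cdot\omega}\,d\omega\;\int_{\mathbb R}\frac{\tilde\phi(\eta,y_n)^2}{p_\infty(y_n)}\,dy_n .$$

The first factor is at least $c\langle\eta\rangle^{-(d-1)/2}e^{2|\eta|}$. Since $p_\infty\le C$, Plancherel's theorem and (3) bound the second from below by

$$c\int_{|t|\le\langle\eta\rangle^{1/2}}\hat\phi(\eta,t)^2\,dt\ge c\langle\eta\rangle^{\nu-1/2}e^{-2|\eta|}.$$

Therefore

$$a_\infty(\eta)\ge c\langle\eta\rangle^m\quad\text{for all }\eta, \tag{19}$$

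and $\operatorname{Re}a(\eta)\ge c\langle\eta\rangle^m$ for large $\eta$.

It follows that $\|\chi h\|_{H^{s+m}}\le C\|a(D)(\chi h)\|_{H^s}+C\|h\|_\infty$. By Theorem 3, the commutator $[a(D),\chi]$ has order $m-1/2$, and $\chi\,(a_A-a)(\xi,D)$ has norm $o(1)$ from $H^{s+m}$ to $H^s$. Taking the supremum over charts gives

$$\|h\|_{s+m}\le C\|\mathcal Ph\|_s+o(1)\|h\|_{s+m}+C\|h\|_{s+m-1/2}+C\|h\|_\infty .$$

By interpolation,

$$\|h\|_{s+m}\le C\big(\|\mathcal Ph\|_s+\|h\|_\infty\big). \tag{20}$$

Suppose that the inequality in (c) fails. Then along some sequence $A\to\infty$ there are $h_A$ with $\|h_A\|_{s+m}=1$ and $\|\mathcal Ph_A\|_s\to0$. By (20), we can centre the charts at points where $|h_A|\ge c$. A subsequence converges locally in $C^k$ to a bounded function $h\ne0$ on $\mathbb R^d$, and dominated convergence gives $\mathcal P_\infty h=0$. The composition of $\mathcal P_\infty$ with a Gaussian convolution has an integrable kernel. By (19), the transform of this kernel has no zeros. Theorem 2(b) gives $h=0$, a contradiction.

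It remains to prove surjectivity. Fix a large $A$ and consider

$$(1-t)\mathcal P+t(1-\Delta_\Gamma)^{m/2},\qquad0\le t\le1 .$$

In a chart, the metric is close to the Euclidean one with all derivatives. By Theorem 4(a), this operator is locally the multiplier $(1-t)a(\eta)+t\langle\eta\rangle^m$, up to an operator of small norm and terms of lower order. The proof of (20) therefore applies to it, with a constant that may depend on $A$. So each of these operators has finite-dimensional kernel and closed range. By Theorem 4(b) they all have the same index, which is $0$ at $t=1$. Since $\mathcal P$ is injective, it is onto. ∎

## Appendix D. Standard Theorems

**Theorem 2 (Wiener [13]).** *(a) Let $a\ge0$ and $f\in L^1(\langle z\rangle^adz)$, and suppose that $\hat f$ has no zeros. For every $\psi\in C_c^\infty$, the function $\psi/\hat f$ is the Fourier transform of an element of $L^1(\langle z\rangle^adz)$.*

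*(b) If $f\in L^1$, $\hat f$ has no zeros, $g\in L^\infty$ and $f*g=0$, then $g=0$.*

**Theorem 3.** *Write $a(\xi,D)w=(2\pi)^{-d}\int e^{i\xi\cdot\eta}a(\xi,\eta)\hat w(\eta)\,d\eta$.*

*(a) Suppose that $a$ vanishes for $|\xi|\ge1$ and $|\partial_\xi^\alpha a|\le B\langle\eta\rangle^m$ for $|\alpha|\le j+d+1$, where $j\ge0$ is an integer. Then $a(\xi,D):H^{j+m}\to H^j$ has norm at most $CB$.*

*(b) If $a=a(\eta)$ and $|\nabla a|\le C\langle\eta\rangle^{m-1/2}$, then $[a(D),\chi]$ is bounded from $H^{j+m-1/2}$ to $H^j$.*

Part (a) follows by taking the Fourier transform of $a$ in $\xi$. Part (b) follows from the mean value theorem and the rapid decay of $\hat\chi$.

**Theorem 4.** *(a) (Seeley [14]) On a closed Riemannian manifold, $(1-\Delta)^{m/2}$ is a classical pseudodifferential operator with principal symbol $|\eta|^m$, the norm being that of the metric. It is an isomorphism from $H^{s+m}$ to $H^s$.*

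*(b) ([15, Ch. IV]) The index is constant along a norm continuous path of bounded operators with finite-dimensional kernel and closed range.*

## References

[1] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, vol. 18, pp. 203–219, 1971.

[2] A. Tchamkerten, "On the discreteness of capacity-achieving distributions," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, pp. 2773–2778, 2004.

[3] V. Zambianchi, E. Paolini, and D. Dardari, "Capacity achieving peak power limited probability measures: Sufficient conditions for finite discreteness," arXiv:1411.2364, 2014.

[4] J. Sommerfeld, I. Bjelaković, and H. Boche, "On the boundedness of the support of optimal input measures for Rayleigh fading channels," arXiv:0801.2034, 2008.

[5] S. Shamai and I. Bar-David, "The capacity of average and peak-power-limited quadrature Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 41, no. 4, pp. 1060–1071, 1995.

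[6] B. Rassouli and B. Clerckx, "On the capacity of vector Gaussian channels with bounded inputs," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, pp. 6884–6903, 2016.

[7] T. H. Chan, S. Hranilovic, and F. R. Kschischang, "Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, pp. 2073–2088, 2005.

[8] A. Dytso, M. Goldenbaum, H. V. Poor, and S. Shamai, "Amplitude constrained MIMO channels: Properties of optimal input distributions and bounds on the capacity," *Entropy*, vol. 21, no. 2, art. 200, 2019.

[9] J. Eisen, R. R. Mazumdar, and P. Mitran, "Capacity-achieving input distributions of additive vector Gaussian noise channels: Even-moment constraints and unbounded or compact support," *Entropy*, vol. 25, no. 8, art. 1180, 2023.

[10] A. Dytso, L. Barletta, and G. Kramer, "On 2×2 MIMO Gaussian channels with a small discrete-time peak-power constraint," arXiv:2401.17084, 2024.

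[11] L. Boutet de Monvel, "Convergence dans le domaine complexe des séries de fonctions propres," *C. R. Acad. Sci. Paris*, vol. 287, 1978.

[12] J. Sjöstrand, "Singularités analytiques microlocales," *Astérisque*, vol. 95, 1982.

[13] H. Reiter and J. D. Stegeman, *Classical Harmonic Analysis and Locally Compact Groups*, 2nd ed. Oxford University Press, 2000.

[14] R. T. Seeley, "Complex powers of an elliptic operator," *Proc. Sympos. Pure Math.*, vol. 10, pp. 288–307, 1967.

[15] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
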